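# Learning to Intervene with Fewer Experiments than Variables: Sharp Bayesian Rates for Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal bandit on $n$ variables can have exponentially many interventions and contexts. Even on sparse graphs, finding a good policy takes about $n$ experiments in the worst case. We determine how many are needed in the Bayesian model of Elahi, Kocaoglu and Ghasemi, where some variables are non-manipulable and the conditional probability tables have independent Dirichlet rows. Suppose that in-degrees and alphabets are bounded and that the hyperparameters lie in $[a,A]$. Then $n^{1/(1+\min\{a,1\})+o(1)}$ experiments suffice on every graph, and this exponent is optimal once $A$ is a large enough constant. For $a>1$, the simple regret is $O(\sqrt n/T)$ and the cumulative regret is $O(n^{1/4}\sqrt T)$. We then show that even this dependence on $n$ is exceptional. If every mechanism has a leak probability $\eta$, then for every graph and most $\eta$ the cumulative regret is $\widetilde O(T^{2/3})+O(\log n)$. Both the exponent $2/3$ and the term $\log n$ are necessary. In contrast, causal Thompson Sampling and reward-based Information-Directed Sampling can incur linear regret for $\Omega(n)$ rounds.

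## 1 Introduction

In a multi-armed bandit with unrelated arms, each arm must be tried separately. In a causal bandit, the arms are interventions on one system, and each round reveals the behavior of many mechanisms at once (Lattimore et al., 2016). When some variables cannot be manipulated, the best intervention may have to act far from the reward and on many variables jointly (Lee and Bareinboim, 2019). The number of candidates is then exponential in the number $n$ of variables.

Elahi, Kocaoglu and Ghasemi (2026) give this problem a contextual Bayesian formulation, with an independent Dirichlet prior on each row of each conditional probability table (CPT). For Thompson Sampling (TS) and exact Information-Directed Sampling (IDS), their regret bound is at most $\sqrt{T|\mathcal A||\mathcal C|\log|\mathcal A|/2}$, where $\mathcal A$ and $\mathcal C$ are the sets of actions and contexts. They leave open how much sharing across mechanisms improves this guarantee.

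Earlier bounds that exploit shared mechanisms hold for worst-case tables or arbitrary priors. Lu et al. (2020) assume that the law of the reward's parents is known under every action. For unknown tables and bounded in-degree, Yabe et al. (2018) obtain simple regret $O(n\sqrt{\log(|\mathcal A|T)/T})$. Sawarni et al. (2023) obtain $\widetilde O(n/\sqrt T)$ when all variables can be manipulated. Posterior sampling has $\sqrt T$ bounds that grow polynomially with model size in factored and tabular decision processes (Osband and Van Roy, 2014; Goo and Hong, 2026). Worst-case analyses cannot go below about $n$ samples, even for decisions about product distributions (Guo et al., 2021).

A fixed smooth prior is known to improve the dependence on the horizon. Cumulative regret becomes of order $\log^2T$ (Lai, 1987; Atsidakou et al., 2023), and simple regret of order $1/T$ (Komiyama et al., 2024). The constants in these results depend on the set of arms. They do not describe experiments that are short compared with the size of the system.

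We study that regime. Our contributions are the following.

- **The number of experiments.** Random interventions followed by plug-in optimization find a near-optimal policy after $n^{1/(1+\min\{a,1\})+o(1)}$ rounds, where $a$ is a lower bound on the hyperparameters. For the uniform prior this is $n^{1/2+o(1)}$. The guarantee holds for every set of contexts and manipulable variables, and the algorithm does not need to know the prior.
- **Regret nearly independent of the graph.** After a one-parameter perturbation of the prior, the size of the graph enters the regret only through an additive $\log n$, for most values of the parameter.
- **Lower bounds.** The exponent of $n$ in the first result and both terms in the second are optimal, already for binary networks of in-degree two. We also show that the TS and exact IDS algorithms of Elahi et al. do not satisfy our cumulative regret bound for Dirichlet priors.

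## 2 Preliminaries

Let $\mathcal G$ be a known directed acyclic graph on $V_1,\dots,V_n$, listed in topological order, with no latent confounding. Each variable has at most $k$ parents and between $2$ and $r$ values. An initial segment of the order forms the context. Some of the remaining variables are manipulable, and a *feasible intervention* fixes the values of any subset of these.

In each round the learner sees the context, applies a feasible intervention, and observes all variables $\mathbf V$. Its reward is $F(\mathbf V)$, for a known function $F$ with values in $[0,1]$. Elahi et al. take $F(\mathbf V)=Y$, where $Y$ is a binary node with an unknown table. We call this a *node reward*. Our upper bounds allow every $F$, with any number of arguments.

A *row* $\rho$ is a variable together with a configuration of its parents. Its conditional distribution is $\theta_\rho=(\theta_{\rho x})_x$, and $\theta$ collects all rows. A row is *used* in a round if the parents take its configuration and its variable is not intervened on.

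A *policy* $\pi$ maps contexts to feasible interventions. Let $P^\pi_\theta$ be the law of $\mathbf V$ under $\pi$, and let $p^\pi_\theta(\rho)$ be the probability that $\rho$ is used. Write
$$\mu_\theta(\pi)=\sum_{\mathbf v}P^\pi_\theta(\mathbf v)F(\mathbf v),\qquad \mu^\star(\theta)=\max_\pi\mu_\theta(\pi).$$
By the truncated factorization, $P^\pi_\theta(\mathbf v)$ is either zero or a product of entries of $\theta$, at most one from each table. In particular, $\mu^\star$ is convex in each row separately.

## 3 Bayesian Formulation

The rows are independent, with $\theta_\rho\sim\operatorname{Dir}(\alpha_\rho)$ and all hyperparameters in $[a,A]$, where $a>0$. Let $m_\rho$ be the prior mean of row $\rho$. A *model* consists of the graph, the roles of its variables, the reward and the hyperparameters.

The constants $c,C>0$ may change from line to line. They depend only on $k,r,a,A$ and on the fixed parameters $\beta,\eta_0,\epsilon$ of the statement at hand.

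A learner that recommends $\hat\pi$ after $T$ rounds, or plays $\pi_1,\dots,\pi_T$, has Bayesian simple or cumulative regret
$$\mathrm{SR}_T=\mathbb E[\mu^\star(\theta)-\mu_\theta(\hat\pi)],\qquad \mathrm{Reg}_T=\sum_{t=1}^T\mathbb E[\mu^\star(\theta)-\mu_\theta(\pi_t)].$$
Committing to the recommendation after $T_0$ rounds gives
$$\mathrm{Reg}_T\le T_0+T\cdot\mathrm{SR}_{T_0}.\tag{1}$$
Conversely, if every learner has $\mathrm{SR}_T\ge b$, then every learner has $\mathrm{Reg}_T\ge bT$.

The likelihood factorizes over rows. Hence, for any prior with independent rows, the rows remain independent under the posterior. If $\bar\theta$ is the posterior mean, then
$$\mathbb E[P^\pi_\theta(\mathbf v)\mid\text{data}]=P^\pi_{\bar\theta}(\mathbf v).\tag{2}$$
The best recommendation therefore maximizes $\mu_{\bar\theta}$, and its expected reward is $\mathbb E\mu^\star(\bar\theta)$.

## 4 Randomized Experiments for Causal Bandits

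> **Algorithm 1: Randomize, estimate, optimize**
>
> 1. In each of $T$ rounds, independently for each manipulable variable, choose uniformly among leaving it alone and setting it to each of its values.
> 2. Estimate the tables. The *plug-in version* takes the empirical frequencies $\hat\theta$, with unused rows set to the uniform distribution. The *Bayes version* takes $\bar\theta$.
> 3. Recommend a policy that is optimal for the estimated tables.

Step 1 is a form of the covering interventions of Acharya et al. (2018) and Sawarni et al. (2023). These experiments are feasible, but need not be possibly optimal arms. Step 3 requires one maximization for each context encountered, as TS does.

The estimation error is of order $T^{-1/2}$ in each row. Accumulated over $n$ tables, it makes the estimated joint distribution inaccurate until $T\approx n$. The next lemma lets us avoid comparing the estimate with the truth.

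**Lemma 1.** *Let $\theta^\circ$ equal $\hat\theta$ on the used rows and $\theta$ on the others. Under Algorithm 1,*
$$\mathbb E\mu^\star(\bar\theta)\le\mathbb E\mu^\star(\theta)\le\mathbb E\mu^\star(\theta^\circ).$$

Inequalities of both kinds are classical in stochastic optimization and decision analysis (Mak et al., 1999; Smith and Winkler, 2006). We use them together. The two outer tables differ by order $1/T$ in a typical row, and this difference accumulates only to $\sqrt n/T$.

Non-manipulable variables cause a further difficulty: a policy may often use a row that random experiments rarely reach. Let $q_\rho$ be the probability, given $\theta$, that a round of Step 1 uses $\rho$. Define
$$R_\rho=\max_\pi p^\pi_\theta(\rho)/q_\rho.$$

**Lemma 2.** *For every $s\ge1$ there is $C_s=C_s(k,r,a,A)$ such that $\mathbb ER_\rho^s\le C_s$ for every row of every model.*

**Theorem 1.** *Let $0<\beta\le1$ and $\beta<a$. In every model and for every $T\ge1$, the plug-in version of Algorithm 1 satisfies*
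$$\mathrm{SR}_T\le C\sqrt{\frac{n}{T^{1+\beta}}}.$$
*In particular, $\mathrm{SR}_T\le C\sqrt n/T$ when $a>1$.*

Taking $T_0=\lceil(nT^2)^{1/(3+\beta)}\rceil$ in (1) gives a cumulative bound.

**Corollary 1.** *Under the same assumptions, $\mathrm{Reg}_T\le C(nT^2)^{1/(3+\beta)}$ is achievable. For $a>1$ this is $Cn^{1/4}\sqrt T$.*

For the uniform prior, $\beta$ can be arbitrarily close to $1$. Neither bound involves the number of actions or contexts. Conjugacy is not essential either: both bounds hold when each Dirichlet density is multiplied by a smooth positive factor whose logarithm has uniformly bounded gradient (Appendix A.3).

## 5 Regret Nearly Independent of the Graph

Suppose that each mechanism, with probability $\eta$, draws its output from its prior mean. For symmetric priors this is uniform noise. The rows are now
$$\theta^\eta_\rho=(1-\eta)\vartheta_\rho+\eta m_\rho,\qquad\vartheta_\rho\sim\operatorname{Dir}(\alpha_\rho)\ \text{independently}.$$
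We call $\eta$ the *leak*. It is part of the prior and is known to the learner. Let $\Phi(\eta)=\mathbb E\mu^\star(\theta^\eta)$ be the expected reward of an oracle that knows the tables. Fix $\eta_0\in(0,1/2)$.

We compare estimation error with additional leak in the convex order, in the spirit of Blackwell (1953).

**Lemma 3.** *Let $\eta\in[\eta_0,1/2]$, $N\ge C$ and $\delta=C\sqrt{\log N/N}$. Let $\theta^\flat_\rho$ be the posterior mean of $\theta^\eta_\rho$ given $N$ independent draws from it. Then every continuous convex function $\phi$ on the simplex satisfies*
$$\mathbb E\phi(\theta^\flat_\rho)\ge\mathbb E\phi(\theta^{\eta+\delta}_\rho).$$

This inequality has no error term, so applying it to many rows costs nothing more.

**Theorem 2.** *Let $T\ge C$ and $\delta_T=C\sqrt{\log T/T}$. In every model and for every $\eta\in[\eta_0,1/2]$, the Bayes version of Algorithm 1 satisfies*
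$$\mathrm{SR}_T(\eta)\le\Phi(\eta)-\Phi(\eta+\delta_T)+Cne^{-cT}.\tag{3}$$
*Consequently,*
$$\int_{\eta_0}^{1/2}\mathrm{SR}_T(\eta)\,d\eta\le\delta_T+Cne^{-cT},$$
*and committing at a suitable time gives*
$$\int_{\eta_0}^{1/2}\mathrm{Reg}_T(\eta)\,d\eta\le C\left(T^{2/3}\log^{1/3}T+\log n\right).$$

Inequality (3) says that, after $O(\log n)$ rounds, the learner essentially matches an oracle that faces slightly noisier mechanisms. Since $\Phi$ is monotone and bounded, it can drop sharply at only a few places. Young (1994) used the same averaging step to obtain paging guarantees for most cache sizes.

By Markov's inequality, the cumulative bound holds pointwise in $\eta$, with an extra factor $1/u$, outside a set of measure $u$. This set may depend on the model and the horizon.

## 6 Lower Bounds

Hard instances are easiest to describe with a Boolean reward function $F$. The next lemma turns them into instances with a node reward, in which every table is unknown. It builds on the reliable circuits of von Neumann (1956) and Pippenger (1985). We need an additional property: the law of the output must depend on the input almost only through $F$.

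**Lemma 4.** *For every $a>0$ there is $A_0\ge a$ with the following property. Let $F$ be a nonconstant Boolean reward on binary variables, computed by a circuit with $s$ gates and inputs, and let $0<\xi<1/8$. One can add $O(s\log(s/\xi)+\log^2(s/\xi))$ non-manipulable binary variables, of in-degree at most two and with hyperparameters in $\{a,A_0\}$. They include a node $Y$ such that, for every leak $\eta\in[0,1/2]$:*

- *if every learner has $\mathrm{SR}_T\ge b$ for reward $F$, then every learner has $\mathrm{SR}_T\ge b/2-2\xi$ for reward $Y$;*
- *if every learner has $\mathrm{Reg}_T\ge b$ for reward $F$, then every learner has $\mathrm{Reg}_T\ge b/2-2\xi T$ for reward $Y$.*

**Theorem 3.** *Let $A\ge A_0$ and $T\ge2$. In each case below there is a model with binary variables, in-degree at most two, a node reward and no context, in which the bound holds for every learner. In (i), (ii) and (iv), the model has at most $n$ variables.*

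*(i) For any given $\eta\in[0,1/2]$ and $n\ge C\log^2T$,*
$$\mathrm{SR}_T(\eta)\ge c\min\left\{1,\frac1T\sqrt{\frac{n}{\log(nT)}}\right\}.$$

*(ii) For $\eta=0$ and $n\ge CT^{1+\min\{a,1\}}\log T$, we have $\mathrm{SR}_T\ge1/5$.*

*(iii) For $\epsilon>0$ and $T\ge C$, we have $\mathrm{Reg}_T(\eta)\ge T^{2/3-\epsilon}$ for all $\eta\in[\eta_0,1/2]$.*

*(iv) For $T\le c\log n$, we have $\mathrm{SR}_T(\eta)\ge1/5$ for all $\eta\in[\eta_0,1/2]$.*

Part (i) matches Theorem 1 up to a logarithmic factor when $a>1$. It also shows that the average over $\eta$ in Theorem 2 cannot be removed. Parts (iii) and (iv) match the two terms of the cumulative bound in Theorem 2. Part (ii) and Theorem 1 together determine the number of experiments.

**Corollary 2.** *Fix $k,r\ge2$, $a>0$ and $A\ge A_0$. Let $T^\star(n)$ be the least $T$ for which every model with at most $n$ variables and no leak admits a learner with $\mathrm{SR}_T\le1/6$. Then*
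$$T^\star(n)=n^{1/(1+\min\{a,1\})+o(1)}.$$
*The same holds if only node rewards are allowed.*

The exponent is $1/2$ for $a\ge1$ and $2/3$ for $a=1/2$. It tends to the worst-case value $1$ as $a\to0$.

Finally, the choice of experiments matters. TS plays only actions that might be optimal. The IDS rule of Elahi et al. values an action only through what its reward reveals about the current context. Both can pass over experiments that examine all mechanisms in parallel.

**Proposition 1.** *For infinitely many $n$ there is a model with $k=1$, $r=3$, uniform priors and a Boolean reward function $F$, in which the TS and exact IDS algorithms of Elahi et al. have $\mathrm{Reg}_T\ge T/12$ for all $T\le n/12$.*

At $T=\lfloor n/12\rfloor$, Corollary 1 gives regret $T^{3/4+o(1)}$ in the same model.

## 7 Conclusion

Under independent Dirichlet priors, a good policy can be found long before the causal network can be estimated. We determined the exponent of the number of experiments required, and showed that a generic leak reduces this number to order $\log n$.

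Several questions remain. Without a leak, Corollary 1 becomes nontrivial at the optimal horizon, but we do not know the optimal cumulative regret beyond that horizon. Our lower bounds for node rewards use unequal hyperparameters, so the exactly uniform prior may be easier still. Our constants grow rapidly with the in-degree, and we have not addressed the computational cost of maximizing over interventions.

## A Supplementary Material

### A.1 Proof of Lemma 1

The first inequality follows from (2).

For the second, condition on $\theta$ and on all interventions, which are chosen independently of the data. Reveal the $T$ values of $V_1$, then those of $V_2$, and so on. Once $V_1,\dots,V_{i-1}$ are revealed, their tables in $\theta^\circ$ are determined. So is the set of rounds that use any given row $\rho$ of $V_i$. In those rounds the values of $V_i$ are independent draws from $\theta_\rho$. Thus $\theta^\circ_\rho$ has conditional mean $\theta_\rho$, including when the set is empty.

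Integrating out the factors of $P^\pi_{\theta^\circ}(\mathbf v)$ from last to first gives $\mathbb E[\mu_{\theta^\circ}(\pi)\mid\theta]=\mu_\theta(\pi)$ for every $\pi$. Choosing $\pi$ optimal for $\theta$ gives $\mathbb E[\mu^\star(\theta^\circ)\mid\theta]\ge\mu^\star(\theta)$. ∎

### A.2 Proof of Lemma 2

Let $e^{-\ell_j}$ be the smallest entry in the table of $V_j$. The $\ell_j$ are independent. Each table has boundedly many entries, and each entry is Beta distributed with parameters in $[a,rA]$. Hence
$$\mathbb Ee^{b\ell_j}\le C_b\qquad\text{for every }b<a.\tag{4}$$

Under Step 1, $\mathbf V$ follows a Bayesian network $Q$ on $\mathcal G$. Its table $Q_j$ is $\theta_j$ if $V_j$ is not manipulable. Otherwise it is $(\theta_j+1)/(r_j+1)$ entrywise, where $r_j$ is the number of values of $V_j$. All entries of $Q_j$ are at least $e^{-\ell_j}$. Under any policy, the conditional probability of a value of $V_j$, given all earlier variables, is at most $r+1$ times the corresponding entry of $Q_j$.

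Let $\rho$ be a row of $V_i$. For a set $\mathbf D$ of ancestors of $V_i$, define its boundary
$$\mathbf B=(\mathrm{pa}(V_i)\cup\mathrm{pa}(\mathbf D))\setminus\mathbf D.$$
For an assignment $\mathbf v$ to $\mathbf D\cup\mathbf B$, put $W(\mathbf v)=\prod_{j\in\mathbf D}Q_j(v_j\mid\mathbf v_{\mathrm{pa}(V_j)})$. Conditioning successively in topological order gives
$$P^\pi_\theta(\mathbf v)\le(r+1)^{|\mathbf D|}W(\mathbf v),\qquad Q(\mathbf v)\ge W(\mathbf v)\exp\Big(-\sum_{j\in\mathbf B}\ell_j\Big).$$
Sum over the assignments that agree with the parent configuration of $\rho$. Step 1 leaves $V_i$ alone with probability at least $1/(r+1)$, independently of its parents. Therefore
$$R_\rho\le(r+1)^{|\mathbf D|+1}\exp\Big(\sum_{j\in\mathbf B}\ell_j\Big).\tag{5}$$

This holds for all $\mathbf D$ simultaneously, so we may choose $\mathbf D$ after seeing $\theta$. Start from $\mathbf D_0=\emptyset$. Obtain $\mathbf D_{t+1}$ by adding to $\mathbf D_t$ the member of its boundary $\mathbf B_t$ with the largest $\ell_j$, stopping if the boundary is empty. For an integer $J\ge2$, let
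$$\lambda=\min_{t<J}\sum_{j\in\mathbf B_t}\ell_j,$$
with $\lambda=0$ if the process stops early. By (5), $R_\rho\le(r+1)^Je^\lambda$.

Since $|\mathbf B_t|\le k(t+1)$, the variable added at step $t$ has $\ell_j\ge\lambda/(k(t+1))$. The added variables are distinct. They lie in the fixed set $\mathbf H$ of ancestors within directed distance $J$ of $V_i$, and $|\mathbf H|\le Jk^J$. Consequently,
$$\frac{\log J}{k}\,\lambda\le\sum_{j\in\mathbf H}\ell_j.$$
Choose $J$ with $a\log J\ge2ks$. Then $\mathbb Ee^{s\lambda}\le\prod_{j\in\mathbf H}\mathbb Ee^{a\ell_j/2}$, which is bounded by (4). ∎

### A.3 Proof of Theorem 1

We use a weak form of Hellinger subadditivity (Jayram, 2009), and include a proof.

**Lemma 5.** *Let $P,Q$ be laws of $(V_1,\dots,V_n)$ whose conditional laws given the past satisfy $Q_i\ll P_i$. Put $h_i=\sum_x(\sqrt{P_i(x)}-\sqrt{Q_i(x)})^2$ and $h=\mathbb E_P\sum_ih_i$. Then $\mathrm{TV}(P,Q)\le9\sqrt h$.*

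*Proof.* Assume $h\le1$. Under $P$, the variable $\zeta_i=\sqrt{Q_i(V_i)/P_i(V_i)}-1$ has conditional mean $-h_i/2$ and conditional second moment $h_i$. We have $\mathrm{TV}(P,Q)=\mathbb E_P(1-\Lambda)_+$, where $\Lambda=\prod_i(1+\zeta_i)^2$.

The probability that some $\zeta_i<-1/2$ is at most $4h$. Otherwise, $\log(1+\zeta_i)\ge\zeta_i-\zeta_i^2$ for all $i$, so
$$(1-\Lambda)_+\le(-\log\Lambda)_+\le2\Big|\sum_i(\zeta_i+h_i/2)\Big|+\sum_ih_i+2\sum_i\zeta_i^2.$$
The first sum is a martingale with variance at most $h$. Thus $\mathrm{TV}(P,Q)\le2\sqrt h+7h\le9\sqrt h$. ∎

**Step 1: Reduction to nearby tables.** Define $D(\theta')=\max_\pi|\mu_{\theta'}(\pi)-\mu_{\bar\theta}(\pi)|$. Lemma 1 gives
$$\mathbb E\mu^\star(\theta)\le\mathbb E\mu^\star(\bar\theta)+\mathbb ED(\theta^\circ).$$
Since $\hat\pi$ maximizes $\mu_{\hat\theta}$, identity (2) gives
$$\mathbb E\mu_\theta(\hat\pi)=\mathbb E\mu_{\bar\theta}(\hat\pi)\ge\mathbb E\mu^\star(\bar\theta)-2\,\mathbb ED(\hat\theta).$$
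Hence $\mathrm{SR}_T\le\mathbb ED(\theta^\circ)+2\,\mathbb ED(\hat\theta)$.

**Step 2: Reduction to single rows.** Let $N_\rho$ count the uses of $\rho$, and let $N_{\rho x}$ count those with outcome $x$. Put $\bar\alpha_\rho=\sum_x\alpha_{\rho x}$. Then $\bar\theta_{\rho x}=(N_{\rho x}+\alpha_{\rho x})/(N_\rho+\bar\alpha_\rho)$. For $\theta'\in\{\hat\theta,\theta^\circ\}$, it follows that
$$|\theta'_{\rho x}-\bar\theta_{\rho x}|\le\frac{C}{N_\rho+1},\qquad\bar\theta_{\rho x}\ge c\,\frac{N_{\rho x}+1}{N_\rho+1}.\tag{6}$$
Therefore
$$\sum_x\Big(\sqrt{\theta'_{\rho x}}-\sqrt{\bar\theta_{\rho x}}\Big)^2\le\sum_x\frac{(\theta'_{\rho x}-\bar\theta_{\rho x})^2}{\bar\theta_{\rho x}}\le C\chi_\rho,\qquad\chi_\rho:=\sum_x\frac1{(N_\rho+1)(N_{\rho x}+1)}.$$

Apply Lemma 5 with $P=P^\pi_{\bar\theta}$ and $Q=P^\pi_{\theta'}$. By (2), every policy satisfies $p^\pi_{\bar\theta}(\rho)\le\mathbb E[R_\rho q_\rho\mid\text{data}]$. Thus
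$$D(\theta')^2\le C\sum_\rho\chi_\rho\,\mathbb E[R_\rho q_\rho\mid\text{data}].$$
Since $\chi_\rho$ is a function of the data, Jensen's inequality gives
$$\mathrm{SR}_T^2\le C\sum_\rho\mathbb E[R_\rho q_\rho\chi_\rho].\tag{7}$$

**Step 3: Bounding each row.** Let $\rho$ belong to $V_i$. Given $\theta$, we have $N_\rho\sim\operatorname{Bin}(T,q_\rho)$. Given also $N_\rho$, we have $N_{\rho x}\sim\operatorname{Bin}(N_\rho,\theta_{\rho x})$. The standard inverse-moment bounds for the binomial distribution give
$$\mathbb E\Big[\frac1{N_{\rho x}+1}\,\Big|\,\theta,N_\rho\Big]\le\min\Big\{1,\frac{e^{\ell_i}}{N_\rho+1}\Big\}\le\frac{e^{\beta\ell_i}}{(N_\rho+1)^\beta},\qquad\mathbb E\Big[\frac1{(N_\rho+1)^2}\,\Big|\,\theta\Big]\le\frac2{(Tq_\rho)^2}.$$
As $1+\beta\le2$, we obtain $\mathbb E[\chi_\rho\mid\theta]\le Ce^{\beta\ell_i}(Tq_\rho)^{-1-\beta}$.

Moreover, $q_\rho\ge(r+1)^{-1}\exp(-\sum_{j\in\mathrm{pa}(V_i)}\ell_j)$. Hence
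$$\mathbb E[R_\rho q_\rho\chi_\rho]\le CT^{-1-\beta}\,\mathbb E\Big[R_\rho\exp\Big(\beta\ell_i+\beta\sum_{j\in\mathrm{pa}(V_i)}\ell_j\Big)\Big].$$
Because $\beta<a$, the exponential has a bounded moment of some order greater than one, by (4). Hölder's inequality and Lemma 2 bound the expectation by $C$. There are at most $nr^k$ rows, so (7) proves the theorem. ∎

**Non-conjugate priors.** Multiply the density of row $\rho$ by $e^g$, where $g$ is smooth and $|\nabla g|\le L$, and renormalize. Bound (4) is unaffected up to a constant. Integration by parts along the vector field $\theta_{\rho x}(e_x-\theta_\rho)$, where $e_x$ is the $x$-th vertex of the simplex, gives
$$(N_\rho+\bar\alpha_\rho)\bar\theta_{\rho x}-N_{\rho x}-\alpha_{\rho x}=\mathbb E[\theta_{\rho x}\langle\nabla g,e_x-\theta_\rho\rangle\mid\text{data}].$$
The right side has absolute value at most $2L\bar\theta_{\rho x}$, so (6) still holds. The proof uses only independence, (4) and (6). It therefore applies with constants that also depend on $L$.

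### A.4 Proof of Lemma 3

Drop the index $\rho$, and write $\theta=\theta^\eta$. Every point in the support of this prior has all entries at least $c$. Norms are Euclidean.

**Step 1: Uniform bias.** Let $b(\theta)=\mathbb E[\theta^\flat\mid\theta]-\theta$. We show that $|b(\theta)|\le C\sqrt{\log N/N}$ throughout the support.

The ball of radius $1/N$ around any point $\theta$ of the support has prior mass at least $N^{-C}$. On that ball, the likelihood of any $N$ draws is at least a constant times their likelihood at $\theta$. Thus, for a constant $C_1$ and every data sequence,
$$\mathbb P(\text{data}\mid\theta)\le N^{C_1}\,\mathbb P(\text{data}).\tag{8}$$

Let $\hat\theta$ be the empirical distribution. By Hoeffding's inequality, some $u=C\sqrt{\log N/N}$ satisfies $\mathbb P(|\hat\theta-\theta|>u)\le N^{-C_1-1}$. Also,
$$|\theta^\flat-\hat\theta|\le u+2\,\mathbb P(|\hat\theta-\theta|>u\mid\text{data}).$$
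By (8), $\mathbb E[|\theta^\flat-\hat\theta|\mid\theta]\le u+2/N$. Since $\hat\theta$ is unbiased, the claim follows.

**Step 2: Small perturbations of the prior mean.** On the subspace of vectors with sum zero, the covariance of $\theta$ is at least $cI$. Since $\mathbb E|\theta^\flat-\theta|^2\le\mathbb E|\hat\theta-\theta|^2\le1/N$, the covariance $\Sigma$ of $\theta^\flat$ is at least $c_1I$ there for large $N$.

Let $z$ have sum zero and $|z|\le c_1/2$. The weight $1+\langle\Sigma^{-1}z,\theta^\flat-m\rangle$ is nonnegative and has mean one. Under this weight, $\theta^\flat$ has mean $m+z$. Jensen's inequality gives
$$\phi(m+z)\le\mathbb E\big[\phi(\theta^\flat)\big(1+\langle\Sigma^{-1}z,\theta^\flat-m\rangle\big)\big].$$
The right side is affine in $z$. So any random vector $Z$ in this ball with mean zero satisfies
$$\mathbb E\phi(m+Z)\le\mathbb E\phi(\theta^\flat).\tag{9}$$

**Step 3: Absorbing the bias.** Put $Z=-(1-\delta)b(\theta)/\delta$. It has mean zero. By Step 1, $|Z|\le c_1/2$ if the constant in $\delta$ is large enough. We take $N$ large enough that $\delta\le1/2$. Now
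$$(1-\delta)\theta+\delta m=(1-\delta)\,\mathbb E[\theta^\flat\mid\theta]+\delta(m+Z).$$
Convexity, conditional Jensen and (9) give $\mathbb E\phi((1-\delta)\theta+\delta m)\le\mathbb E\phi(\theta^\flat)$.

The vector $(1-\delta)\theta+\delta m$ is the row with leak $\eta+\delta(1-\eta)\le\eta+\delta$. Shrinking a random vector further toward its mean cannot increase the expectation of a convex function. This proves the lemma. ∎

### A.5 Proof of Theorem 2

Give each row an infinite sequence of independent draws from its distribution, and let each use of the row consume the next draw. This generates data with the correct law.

All entries are bounded below, so every round uses every given row with probability at least a constant $q>0$. Put $N=\lfloor qT/2\rfloor$. By a Chernoff bound and a union bound, all rows are used at least $N$ times, except with probability $Cne^{-cT}$.

Let $\theta^\flat$ collect the posterior means based on the first $N$ draws of each sequence, and let $\pi^\flat$ be optimal for $\theta^\flat$. As in (2), its expected reward is $\mathbb E\mu^\star(\theta^\flat)$. Outside the exceptional event, $\pi^\flat$ can be computed from the data. The Bayes recommendation is the best rule based on the data, so it earns at least $\mathbb E\mu^\star(\theta^\flat)-Cne^{-cT}$.

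The rows of $\theta^\flat$ are independent, and $\mu^\star$ is convex in each row. Replace them one at a time by independent rows with leak $\eta+\delta_T$. By Lemma 3, no replacement increases the expectation. Thus $\mathbb E\mu^\star(\theta^\flat)\ge\Phi(\eta+\delta_T)$, which proves (3).

Since $0\le\Phi\le1$,
$$\int_{\eta_0}^{1/2}\big(\Phi(\eta)-\Phi(\eta+\delta_T)\big)\,d\eta=\int_{\eta_0}^{\eta_0+\delta_T}\Phi-\int_{1/2}^{1/2+\delta_T}\Phi\le\delta_T.$$
For the cumulative bound, use (1) with $T_0=\lceil C(T^{2/3}\log^{1/3}T+\log n)\rceil$. If $T_0\ge T$, the bound is trivial. ∎

### A.6 Proof of Lemma 4

**Step 1: Construction.** Take a perfect square $w$ of order $\log(s/\xi)$, with a sufficiently large implied constant. There is an absolute constant $d$ for which a $d$-regular bipartite multigraph on $w+w$ vertices exists with normalized second singular value at most $1/8$. A power of the Margulis–Gabber–Galil graph will do (Hoory et al., 2006).

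Let $B$ be a set of at most $w/8$ left vertices, and let $f_j$ be the fraction of the neighbors of right vertex $j$ that lie in $B$. Then $\sum_j(f_j-|B|/w)^2\le|B|/64$, so
$$|\{j:f_j\ge1/2\}|\le|B|/9.\tag{10}$$

Write the circuit using $O(s)$ NAND gates. Represent each input and each gate by a *bundle* of $w$ modules.

- A module in an input bundle copies that input.
- Module $j$ of a gate bundle takes the majority of its $d$ neighbors in each of the two incoming bundles, and outputs the NAND of the results.
- Call the output bundle layer $0$, and append layers $1,\dots,w$. Each module in these layers takes the majority of its neighbors in the preceding layer.

Implement each module by boundedly many gates with at most two inputs. Make each of these gates a variable. Each of its rows has hyperparameter $A_0$ for the correct output and $a$ for the other.

We generate a round by first drawing one output for every new row. This gives every new variable a random truth table. Call a module *faulty* if one of its truth tables is incorrect. After averaging over the prior, modules are faulty independently, each with probability at most $\varphi=O(a/A_0)$. A leak preserves the mean of each row, so it does not change this law. We choose $A_0$ so that $\varphi$ is a sufficiently small constant.

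**Step 2: Correctness.** Recursively, call a module *suspect* if it is faulty, or if at least half of its neighbors in some incoming bundle are suspect. This notion does not depend on the input. A module that is not suspect is correct on every input.

Let $\mathcal E$ be the event that each bundle has at most $w/16$ faulty modules. Then $\mathbb P(\mathcal E^c)\le C(s+w)e^{-cw}\le\xi/2$. On $\mathcal E$, induction using (10) shows that each bundle has at most $w/16+w/36<w/8$ suspects.

By averaging, some module of layer $w$ is suspect with probability at most $1/8+\xi/2\le1/4$. Let $Y$ be its output.

**Step 3: Forgetting the input.** We use a cluster count of the kind found in Gottesman (2014). Suppose that $\mathcal E$ holds, and that two inputs with the same value of $F$ give different values of $Y$. Tracing the disagreement backward gives a path of suspects through all the layers $0,\dots,w$.

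Let $S$ be the set of suspects in these layers from which a directed path of suspects leads to $Y$. Then $|S|>w$. At most $w/8$ of its members lie in layer $0$. Every non-faulty member in a later layer has at least half of its neighbors in $S$. By (10), there are at most $|S|/9$ such members. Hence at least half of $S$ is faulty.

There are at most $(ed)^j$ candidates for $S$ of size $j$, since each is spanned by a tree rooted at $Y$ with at most $d$ children per vertex. The event under consideration therefore has probability at most
$$\sum_{j>w}(2ed\sqrt\varphi)^j\le2^{-w}\le\xi/2.$$

**Step 4: Transfer of lower bounds.** Fix inputs $\mathbf v_0,\mathbf v_1$ with $F(\mathbf v_i)=i$. Let $y_i$ be the probability of $Y=1$ on input $\mathbf v_i$, given the new tables. Steps 2 and 3 give
$$\mathbb E(y_1-y_0)\ge\tfrac12,\qquad\mathbb E\max_{\mathbf v}\big|\mathbb P(Y=1\mid\mathbf v,\text{new tables})-y_{F(\mathbf v)}\big|\le\xi.$$

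Reveal the new tables to the learner. They are independent of the old tables, and the learner can now simulate the new variables from the old ones. Conditionally on the new tables, it is therefore a learner for the original model. Every policy has mean reward $y_0+(y_1-y_0)\mu_\theta(\pi)$, up to the maximum error displayed above.

The simple regret is thus at least $b\,\mathbb E(y_1-y_0)_+-2\xi\ge b/2-2\xi$. For cumulative regret, the error is incurred $T$ times. ∎

### A.7 Proof of Theorem 3

We give each instance with a Boolean reward and then apply Lemma 4. Before the leak is applied, all rows are $\operatorname{Beta}(a,a)$. The variables named $X$ are manipulable roots, and no others are manipulable. Leaving such a root alone only randomizes its value. We may therefore reveal these roots' tables and treat their realized values as the action. Every reward below has a circuit of size linear in the number of variables.

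**Part (i).** Take roots $X_i,Z_i$ for $i\le M$, and let $F$ indicate that $X_i=Z_i$ for at least $\tau$ indices. Write $\theta_i=\mathbb P(Z_i=1\mid\theta)$.

The oracle guesses the likelier value of each $Z_i$. Averaged over the prior, its matches are independent with probability $p^\star=\mathbb E\max\{\theta_i,1-\theta_i\}\le1-c$.

Every learner sees $T$ draws of each $Z_i$, whatever it plays. By (2) and monotonicity in the number of matches, its best recommendation guesses each $Z_i$ from the posterior mean. These matches are independent, with a common probability $p_T\ge1/2$. Moreover,
$$p^\star-p_T=\mathbb E\big[|2\theta_i-1|\,\mathbf 1\{\text{the guess is the less likely value}\}\big]\ge c/T.$$
Indeed, the prior is symmetric and has density bounded below near $1/2$. For $u\le c/\sqrt T$, Pinsker's inequality shows that any test between $1/2+u$ and $1/2-u$ errs with average probability at least $1/4$. Integrating over $u$ gives the bound.

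The optimal simple regret is therefore exactly
$$\mathbb P(\operatorname{Bin}(M,p^\star)\ge\tau)-\mathbb P(\operatorname{Bin}(M,p_T)\ge\tau).\tag{11}$$
Take $\tau=\lceil Mp^\star\rceil$. The derivative of the binomial tail in $p$ is $M\,\mathbb P(\operatorname{Bin}(M-1,p)=\tau-1)$. By Stirling's formula, this is at least $c\sqrt M$ when $p\in[1/2,p^\star]$ and $p^\star-p\le M^{-1/2}$. So (11) is at least $c\min\{1,\sqrt M/T\}$. Apply Lemma 4 with $\xi=c/T$ and $M=\lfloor cn/\log(nT)\rfloor$.

If instead $\theta_i=1/2\pm c/\sqrt T$ with independent random signs, then $p^\star-p_T\ge c/\sqrt T$. The same calculation gives $c\min\{1,\sqrt{M/T}\}$. This is the worst-case obstruction mentioned in the introduction.

**Part (ii).** For $a\ge1$, use the preceding instance with $M=\lceil CT^2\rceil$ and $\tau=M(p^\star+p_T)/2$. Chebyshev's inequality makes (11) at least $1/2$.

For $a<1$, take roots $X_{gj},Z_{gj}$ for $g\le M$ and $j\le K$. Let $F=1$ exactly when every group $g$ has a unique $j$ with $X_{gj}=1$, and $Z_{gj}=1$ for that $j$.

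After $T$ rounds, the posterior predictive probability of $Z_{gj}=0$ is at least $a/(2a+T)$. With $M=\lceil CT\rceil$, identity (2) shows that every recommendation earns at most $1/4$.

The oracle selects the best $j$ in each group. A single failure probability is at most $u$ with prior probability at least $cu^a$. Hence the smallest of $K$ failure probabilities has mean at most $CK^{-1/a}$. For $K=\lceil CM^a\rceil$, the oracle earns at least $3/4$.

In both cases the simple regret is at least $1/2$, and there are $O(T^{1+\min\{a,1\}})$ variables. Apply Lemma 4 with $\xi=1/40$.

**Part (iii).** The instance combines a large reservoir of arms (Berry et al., 1997) with a costly revealing action (Cesa-Bianchi et al., 2006). Fix an integer $L$ with $3/(aL)<\min\{\epsilon,1/3\}$, and set
$$K=\lceil T^{2aL}\rceil,\qquad\sigma=T^{-1/3},\qquad\gamma=\sigma T^{-3/(aL)},\qquad N=\lfloor T^{2/3}\rfloor.$$

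For $j\le K$, let $X_j$ have children $Z_{j1},\dots,Z_{jL}$. A round *pulls arm $j$* if $j$ is the only index with $X_j=1$. Its reward is then $\prod_lZ_{jl}$. All other rounds have reward zero.

The parameters of arm $j$ are the $L$ probabilities of $Z_{jl}=1$ given $X_j=1$. Call the arm *$u$-good* if all of them are within $u$ of their largest possible value $1-\eta/2$. For small $u$, this has prior probability between $cu^{aL}$ and $Cu^{aL}$.

With probability $1-o(1)$, some arm is $T^{-1}$-good. On this event, pulling an arm that is not $\gamma$-good costs at least $c\gamma$, and a round without a pull costs at least $c$.

Let $E_j$ be the event that arm $j$ is pulled in a round preceded by at most $N$ rounds with $X_j=1$. Use the sequences of draws from Appendix A.5. Then $E_j$ is determined by the first $N$ draws of the $L$ rows of arm $j$, together with randomness independent of that arm.

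For two $\sigma$-good parameter vectors $\psi,\psi'$, let $\Lambda$ be the likelihood ratio of these draws under $\psi$ against $\psi'$. All entries are at least $\eta_0/2$. A second-order expansion therefore gives, for every fixed $s\ge1$,
$$\mathbb E_\psi\Lambda^s\le(1+C_s\sigma^2)^{LN}\le C_s'.$$
Splitting according to whether $\Lambda\le T$ yields
$$\mathbb P(E_j\mid\psi)\le T\,\mathbb P(E_j\mid\psi')+C_s'T^{-s}.$$

Integrate $\psi$ over the $\gamma$-good vectors, and average $\psi'$ over the $\sigma$-good ones. The ratio of their prior masses is at most $CT^{-3}$. At most $T$ of the events $E_j$ can occur. For $s>2aL$, we obtain
$$\sum_j\mathbb P(E_j,\ j\text{ is }\gamma\text{-good})\le CT^{-2}\sum_j\mathbb P(E_j)+C_s'KT^{-s}=o(1).$$

Before the first pull of arm $j$, every round with $X_j=1$ is a round without a pull. So, with probability $1-o(1)$, either more than $N$ rounds have no pull, or no $\gamma$-good arm is ever pulled. The regret is at least
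$$c\min\{N,\gamma T\}\ge cT^{2/3-3/(aL)},$$
uniformly in $\eta\in[\eta_0,1/2]$. Apply Lemma 4 with $\xi=1/T$.

**Part (iv).** Take $M=\lfloor\sqrt n\rfloor$ groups and $L=\lceil C\log M\rceil$. Group $g$ has a root $U_g$ with children $Z_{g1},\dots,Z_{gL}$. It also has guesses $X_{glu}$ for $l\le L$ and $u\in\{0,1\}$.

An oracle that guesses the likelier value of each row is right with probability at least $1/2+2c_0$, for a constant $c_0>0$ and all $\eta\le1/2$. Let $F=1$ if, in every group, $X_{glU_g}=Z_{gl}$ for at least $(1/2+c_0)L$ indices $l$. By Hoeffding's inequality and a union bound, the oracle earns at least $7/8$.

Evaluate a recommendation in round $T+1$. Independently across groups, with probability at least $(\eta_0/2)^{T+1}$, the root $U_g$ equals $0$ in the first $T$ rounds and $1$ in the last. For $T\le c\log n$, this happens in some group with probability at least $7/8$.

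In the first such group, the relevant rows have never been used. Its variables $Z_{gl}$ are then fair coins independent of the guesses, so the group passes with probability at most $1/8$. The learner earns at most $1/4$, and its simple regret exceeds $1/2$. Apply Lemma 4 with $\xi=1/40$. ∎

### A.8 Proof of Proposition 1

Let $M=2^L$ with $L\ge4$. The context consists of $L$ blocks of $L$ binary roots. Their $L$ block parities encode an address $I\in\{1,\dots,M\}$. For each $i\le M$, take a manipulable root $X_i\in\{0,1,2\}$ with a non-manipulable binary child $Z_i$. Thus $n=2M+L^2\le3M$.

The arms are the assignments to all the $X_i$. Call an arm *valid* in the current context if $X_I\ne0$ and $X_i=0$ for all $i\ne I$. The reward is $Z_I$ for a valid arm and zero otherwise.

TS plays only valid arms, almost surely. For IDS, an invalid arm has zero reward information and strictly larger expected regret than a valid arm. The minimum information ratio is finite, and moving probability from an invalid arm to a valid one strictly decreases any finite ratio. So exact IDS also plays only valid arms.

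Both algorithms therefore observe the rows of $Z_i$ with $X_i\ne0$ only in rounds with address $i$. At a new address, the two valid arms have independent uniform means. The expected regret of that round is $2/3-1/2=1/6$.

A context root takes the same value in two given rounds with probability $2/3$, independently across roots. Two rounds therefore share an address with probability
$$\Big(\frac{1+3^{-L}}2\Big)^L\le\frac2M.$$
For $T\le n/12\le M/4$, each round has a new address with probability at least $1/2$. Hence $\mathrm{Reg}_T\ge T/12$. ∎
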